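# Below the Square-Root Regret in Random Feature-Based Online Multi-Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In random feature-based online multi-kernel learning (RF-OMKL), a learner with $n$ kernels and $s$ features per kernel competes for $T$ rounds against the best weighted combination of kernel predictors. Hong and Chae proved an $\mathcal O(\sqrt T)$ regret bound for their algorithm, subject to a condition that they checked numerically. We show that this condition can fail. The known unconditional rate, $\sqrt{T\ln n}$, is obtained by convexifying the comparator class. We go below it by working with the class itself, which is a group $\ell_{2/3}$ ball. For every convex Lipschitz loss, our algorithm (named RankOMKL) has an unconditional second-order bound that is never worse in order than $\sqrt{T\ln n}$. For exp-concave losses, the bound becomes $\mathcal O\big((T\ln^2n)^{1/3}+\min\{\sqrt T,(sT)^{1/3}\}\big)$. For the squared loss, we determine the minimax regret up to universal constants, and we find its exact leading constant in high dimension. The full gain takes superpolynomial time, and a budget parameter trades computation for regret.

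**Index Terms**—Multiple kernel learning, online learning, random features, minimax regret, second-order bounds.

## I. INTRODUCTION

Sensor monitoring and time-series forecasting require a nonlinear predictor that is updated as data arrive. Kernel methods provide such predictors, but their accuracy depends on a kernel that is chosen in advance. Multiple kernel learning eases this choice by combining a dictionary of $n$ kernels. Replacing each kernel by $s$ random features [3] keeps the model size fixed, and leads to the RF-OMKL framework.

Raker [2] competes with the best single kernel in this framework. Hong and Chae [1] posed the harder problem of competing with the best combination of kernels, and proposed BestOMKL. Their Theorem 1 bounds its regret by $\mathcal O(\sqrt T)+\sum_t\zeta_t$, where $\zeta_t$ is a gradient mismatch that their analysis does not control. Unconditional bounds follow from other work. Group-norm regularization gives $\mathcal O(\sqrt{T\ln n})$ [4], [5]. For curved losses, second-order methods on all $ns$ features give $\mathcal O(ns\ln T)$ [6]–[9]. The first bound gains nothing from curvature, and the second is vacuous for a large dictionary.

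**Our contributions:** We keep the comparator class of [1], whose parameter has squared norm at most $C$.

- For convex Lipschitz losses, we prove an unconditional bound that adapts to the distance between the learner and the comparator (Theorem 1). It recovers $\sqrt{T\ln n}$ in the worst case. Under curvature it gives $T^{1/3}$, with only a polylogarithmic dependence on $n$.
- For the squared loss, we determine the minimax regret up to universal constants whenever $CT\ge1$ (Theorem 2). In the main high-dimensional regime, it equals
$$(1+o(1))\Big(\tfrac{27}{4}\,CT\max\Big\{\ln^2\tfrac{n}{(CT)^{1/3}},\ c_0s\Big\}\Big)^{1/3},\qquad c_0=0.6476\ldots$$
The lower bounds hold for almost every draw of the random features.
- We show that BestOMKL can have linear regret on noise-free data (Proposition 1).

The closest results concern sparse regression. Wang et al. [12] obtained statistical rates on $\ell_q$ hulls by keeping the large coefficients and applying Maurey's sampling argument to the others. We use their argument in Lemma 2. Combined with the sparsity regret bounds of Gerchinovitz [10], it already gives $(CTs^2)^{1/3}$ up to logarithms for the squared loss. The exponent of $T$ is therefore expected for that loss. The additions here are the general-loss bound, the optimal dependence $s^{1/3}$, the exact logarithms, and the leading constants.

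Minimax regret on $\ell_1$ balls was determined up to logarithms in [11]. For smooth logarithmic losses, it was determined asymptotically within a factor of two in [14]. Sharp Gaussian estimation risks on $\ell_p$ balls go back to [13]. RankOMKL uses the surrogate losses and the master algorithm of MetaGrad [7], with a different family of experts.

Section II defines the problem, and Section III examines the existing algorithms. Section IV presents our algorithm and theorems. Section V compares the bounds, and Section VI concludes.

*Notations:* We write $[m]=\{1,\dots,m\}$, $\Delta_n$ for the probability simplex, and $\|\cdot\|$ for the Euclidean or operator norm. Also, $\|\mathbf a\|_M^2=\mathbf a^\top M\mathbf a$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## II. PROBLEM STATEMENT

Let $n\ge2$, and let $s\ge2$ be even. Kernel $i$ has frequencies $\mathbf v_{i,j}\in\mathbb R^d$ and the feature map
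$$\mathbf z_i(\mathbf x)=\sqrt{2/s}\,\big(\sin\mathbf v_{i,j}^\top\mathbf x,\ \cos\mathbf v_{i,j}^\top\mathbf x\big)_{j\in[s/2]}\in\mathbb R^s.$$
Our upper bounds use only that $\|\mathbf z_i(\mathbf x)\|\le1$. The comparators allowed in [1, Assumption 2] form the class
$$\mathcal F_C=\Big\{\sum_{i=1}^nq_i\mathbf w_i^\top\mathbf z_i:\ \mathbf q\in\Delta_n,\ \sum_{i=1}^n\|\mathbf w_i\|^2\le C\Big\}.$$
At time $t$, the learner predicts $\hat y_t=\hat f_t(\mathbf x_t)$ and then observes $y_t$. We define
$$\mathrm{regret}_T(f)=\sum_{t=1}^T\big[\mathcal L(\hat y_t,y_t)-\mathcal L(f(\mathbf x_t),y_t)\big],\qquad \mathrm{regret}_T=\sup_{f\in\mathcal F_C}\mathrm{regret}_T(f).$$

Setting $\mathbf u_i=q_i\mathbf w_i$ gives
$$\mathcal F_C=\Big\{\sum_{i=1}^n\mathbf u_i^\top\mathbf z_i:\ \sum_{i=1}^n\|\mathbf u_i\|^{2/3}\le C^{1/3}\Big\}.\tag{1}$$
Indeed, Hölder's inequality gives $\sum_i(q_i\|\mathbf w_i\|)^{2/3}\le(\sum_iq_i)^{2/3}(\sum_i\|\mathbf w_i\|^2)^{1/3}$. Conversely, $q_i\propto\|\mathbf u_i\|^{2/3}$ gives $\sum_i\|\mathbf w_i\|^2=(\sum_i\|\mathbf u_i\|^{2/3})^3$. Variational identities of this kind are standard in kernel learning [16]. By (1), $\sum_i\|\mathbf u_i\|\le\sqrt C$, so $|f|\le\sqrt C$ on $\mathcal F_C$.

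We call the frequencies *generic* if no nontrivial integer combination of them vanishes. This holds almost surely for independent draws from atomless distributions, and hence for every Gaussian dictionary. By Kronecker's theorem, the phase vectors $(\mathbf v_{i,j}^\top\mathbf x \bmod 2\pi)_{i,j}$, $\mathbf x\in\mathbb R^d$, are then dense in the torus. We call features with freely chosen phases *ideal*. For generic frequencies, actual inputs approximate any ideal features arbitrarily well.

## III. LIMITATION OF THE EXISTING ALGORITHMS

Let $g_t$ be a (sub)derivative of $\mathcal L(\cdot,y_t)$ at $\hat y_t$. BestOMKL starts from $\mathbf w_{1,i}=\mathbf 0$ and $q_{1,i}=1/n$, and predicts $\hat y_t=\sum_iq_{t,i}\mathbf w_{t,i}^\top\mathbf z_i(\mathbf x_t)$. With the equal step sizes prescribed in [1], its updates are
$$\mathbf w_{t+1,i}=\mathbf w_{t,i}-\eta g_tq_{t,i}\mathbf z_i(\mathbf x_t),\qquad q_{t+1,i}\propto\exp\Big(-\eta\sum_{\tau\le t}g_\tau\mathbf w_{\tau,i}^\top\mathbf z_i(\mathbf x_\tau)\Big).$$
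The sum is printed with $\tau\le t-1$ in [1]. The following result covers both versions.

**Proposition 1:** Take $n=2$, generic frequencies, and the squared loss. For every $T$ and $0<\eta\le1/100$, there are $f\in\mathcal F_{104}$ and data with $y_t=f(\mathbf x_t)$ on which BestOMKL has $\mathrm{regret}_T\ge T$. Its iterates, losses and gradients are bounded by absolute constants on these data.

*Proof:* See Appendix A. ■

Rescaling the loss into $[0,1]$ only rescales $\eta$ and the regret. Hence the condition $\sum_t\zeta_t\le\mathcal O(\sqrt T)$ does not follow from the assumptions of [1].

Group-norm methods avoid this failure by competing with the convex hull $\{\sum_i\|\mathbf u_i\|\le\sqrt C\}$. In high dimension, however, an $\ell_1$ ball forces a regret of order $\sqrt T$ up to logarithms, even for the squared loss [11]. This leaves a question: *how much smaller is the regret against $\mathcal F_C$ itself?*

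## IV. MAIN RESULTS

### A. The Proposed Algorithm

By (1), the $r$-th largest block of a comparator has norm at most $\sqrt C\,r^{-3/2}$. RankOMKL therefore aggregates experts that each guess a ranked list of kernels and regularize according to rank.

Let $L$ be a bound on $g_t^2$, put $W=CLT$, and fix an integer budget $k\ge1$. An expert is a triple $e=(l,m,\mathbf i)$, where $l\in\{0,\dots,\lfloor\log_2\sqrt T\rfloor\}$, $m\in[k]$, and $\mathbf i\in[n]^{2m}$. Its learning rate and prior weight are
$$\eta_e=\frac{2^l}{10\sqrt W},\qquad \pi_e=2^{-l-1-m}n^{-2m}.$$
Thus $\sum_e\pi_e\le1$. Its predictors are
$$f^e_{\boldsymbol\theta}=\sum_{r=1}^{2m}\boldsymbol\theta_r^\top\mathbf z_{i_r},\qquad \boldsymbol\theta\in\mathcal K_m=\Big\{\boldsymbol\theta\in(\mathbb R^s)^{2m}:\sum_r\|\boldsymbol\theta_r\|\le\sqrt C\Big\}.$$
For $r\in[2m]$, set
$$a_r=\sqrt C\min\{r,m\}^{-3/2},\qquad \beta_r=\eta_ea_r\sqrt{2LT}.$$
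Let $M_0^e$ be block diagonal with blocks $a_r^{-2}\min\{\beta_r,s\}I_s$. We denote the expert's iterate by $\hat{\boldsymbol\theta}^e_t$. Its surrogate loss, as in [7], is
$$\ell_t^e(\boldsymbol\theta)=-\eta_eg_t\big(\hat y_t-f^e_{\boldsymbol\theta}(\mathbf x_t)\big)+\eta_e^2g_t^2\big(\hat y_t-f^e_{\boldsymbol\theta}(\mathbf x_t)\big)^2.$$

**Step 1:** Combine the experts:
$$p_{t,e}=\pi_e\exp\Big(-\sum_{\tau<t}\ell^e_\tau(\hat{\boldsymbol\theta}^e_\tau)\Big),\qquad \hat f_t=\frac{\sum_ep_{t,e}\,\eta_e\,f^e_{\hat{\boldsymbol\theta}^e_t}}{\sum_ep_{t,e}\,\eta_e}.\tag{2}$$

**Step 2:** Update each expert by an online Newton step [8]. With $\mathbf h_t=g_t(\mathbf z_{i_r}(\mathbf x_t))_{r\in[2m]}$ and $M^e_t=M^e_{t-1}+2\eta_e^2\mathbf h_t\mathbf h_t^\top$, set
$$\hat{\boldsymbol\theta}^e_{t+1}=\operatorname*{argmin}_{\boldsymbol\theta\in\mathcal K_m}\big\|\boldsymbol\theta-\hat{\boldsymbol\theta}^e_t+(M_t^e)^{-1}\nabla\ell_t^e(\hat{\boldsymbol\theta}^e_t)\big\|_{M_t^e}.\tag{3}$$

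> **Algorithm 1** RankOMKL
>
> 1. **Input:** the feature maps, $C$, $L$, $T$ and $k$.
> 2. **Initialization:** $\hat{\boldsymbol\theta}^e_1=\mathbf 0$ for every expert $e$.
> 3. **Iteration:** for $t=1,\dots,T$, output $\hat f_t$ by (2), receive $(\mathbf x_t,y_t)$, and apply (3) to every expert.

Each $\hat f_t$ equals $\sum_i\hat{\mathbf u}_i^\top\mathbf z_i$ with $\sum_i\|\hat{\mathbf u}_i\|\le\sqrt C$. Taking $\hat q_i\propto\|\hat{\mathbf u}_i\|$ puts it in the form $\sum_i\hat q_i\hat{\mathbf w}_i^\top\mathbf z_i$ required by the framework. There are $\mathcal O(n^{2k}\ln(2T))$ experts, each of dimension at most $2ks$.

### B. Regret Analysis

**Assumption 1.** Each $\mathcal L(\cdot,y)$ is convex on $[-\sqrt C,\sqrt C]$.

**Assumption 2.** At every point of this interval it has a subderivative $g$ with $g^2\le L$, and $g_t$ is chosen among these.

These are the convexity and Lipschitz assumptions of [1], stated in terms of the prediction. Note that $\|\nabla_{\mathbf w}\mathcal L\|^2=g^2\|\mathbf q\|^2$, which equals $g^2$ at a vertex of $\Delta_n$. Define
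$$\tilde R_T(f)=\sum_{t=1}^Tg_t(\hat y_t-f(\mathbf x_t)),\qquad V_T(f)=\sum_{t=1}^Tg_t^2(\hat y_t-f(\mathbf x_t))^2\le4W.$$

**Theorem 1:** Under Assumptions 1 and 2, for every data sequence and every $f\in\mathcal F_C$, RankOMKL satisfies
$$\mathrm{regret}_T(f)\le\tilde R_T(f)\le115\Big[\Phi\big(\ln^2(en)\big)+\min\big\{\sqrt{CLT},\ \Phi(s)\big\}\Big],$$
where
$$\Phi(\Gamma)=\max\Big\{\big(\Gamma\,CLT\,V_T(f)\big)^{1/4},\ \sqrt{CL}\,(\Gamma T)^{1/3},\ \Gamma^{1/4}\sqrt{CLT/k}\Big\}.$$

*Proof:* The first inequality is convexity. The second rests on two lemmas, both proved in Appendix B.

**Lemma 1:** Let $e=(l,m,\mathbf i)$ and $\eta=\eta_e$. If $\boldsymbol\theta\in\mathcal K_m$ and $\|\boldsymbol\theta_r\|\le a_r$ for all $r$, then
$$-\sum_{t=1}^T\ell_t^e(\boldsymbol\theta)\le2m\ln(en)+27\min\big\{\eta\sqrt W,\ (s\eta^2W)^{1/3}\big\}.$$

**Lemma 2:** For $f\in\mathcal F_C$ and $m\ge1$, there is a random pair $(\mathbf i,\boldsymbol\theta)\in[n]^{2m}\times\mathcal K_m$ with $\|\boldsymbol\theta_r\|\le a_r$ for all $r$, such that at every $\mathbf x$ the value $\sum_r\boldsymbol\theta_r^\top\mathbf z_{i_r}(\mathbf x)$ has mean $f(\mathbf x)$ and variance at most $C/m^2$.

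Fix the run of the algorithm and write $V=V_T(f)$. Apply Lemma 1 to the random pair, take expectations, and divide by $\eta$. For every $m\in[k]$ and every $\eta$ in the grid,
$$\tilde R_T(f)\le\eta\Big(V+\frac W{m^2}\Big)+\frac{2m\ln(en)}\eta+27\min\Big\{\sqrt W,\Big(\frac{sW}\eta\Big)^{1/3}\Big\}.\tag{4}$$

Fix $\Gamma\ge\ln^2(en)$. We claim that
$$\tilde R_T(f)\le41\,\Phi(\Gamma)+\min\big\{27\sqrt W,\ 74(s/\Gamma)^{1/3}\Phi(\Gamma)\big\}.\tag{5}$$
If $\Gamma>T^2$, this follows from $\tilde R_T(f)\le2\sqrt{CL}\,T\le2\Phi(\Gamma)$. Otherwise, put
$$\kappa=\min\big\{k,\ 2\sqrt{W/V},\ (T/\sqrt\Gamma)^{1/3}\big\}\ge1,\qquad m=\lfloor\kappa\rfloor,\qquad \eta^*=\frac{\Gamma^{1/4}\kappa^{3/2}}{10\sqrt W}.$$
Since $1\le10\sqrt W\eta^*\le\sqrt T$, the grid contains some $\eta\in[\eta^*/2,\eta^*]$. Also, $V+W/m^2\le8W/\kappa^2$. Let $F=\Gamma^{1/4}\sqrt{W/\kappa}$, which is at most $\Phi(\Gamma)$. The three terms of (4) are at most $0.8F$, $40F$ and $\min\{27\sqrt W,74(s/\Gamma)^{1/3}F\}$. This proves (5).

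The theorem follows by using (5) with $\Gamma=\ln^2(en)$ and with $\Gamma=\max\{s,\ln^2(en)\}$. ■

If $\ln(en)\le T$, then $\Phi(\ln^2(en))\le\sqrt{2W\ln(en)}$. Otherwise the trivial bound $2\sqrt{CL}\,T$ applies. Hence, for every $k$,
$$\mathrm{regret}_T\lesssim\sqrt{CLT\ln(en)}.$$
Linear losses force this order when $\ln(en)\le T$ (Appendix D). An improvement in order must therefore depend on the data or on the loss, as Theorem 1 does through $V_T(f)$.

**Corollary 1:** Suppose also that, for some $\alpha>0$ and all $a,b\in[-\sqrt C,\sqrt C]$,
$$\mathcal L(a,y)-\mathcal L(b,y)\le g(a-b)-\alpha g^2(a-b)^2,\tag{6}$$
where $g$ is the chosen subderivative at $a$. Let $H=(CL/\alpha)^{1/3}+\sqrt{CL}$. If $k\ge T^{1/3}$, then
$$\mathrm{regret}_T\lesssim H\big(T\ln^2(en)\big)^{1/3}+\min\big\{\sqrt{CLT},\ H(sT)^{1/3}\big\}.$$
For every $k$,
$$\mathrm{regret}_T\lesssim H\big(T\ln^2(en)\big)^{1/3}+\sqrt{CLT}\,\Big(1+\sqrt{\ln(en)/k}\Big).$$

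*Proof:* By (6), $\mathrm{regret}_T(f)\le\tilde R_T(f)-\alpha V_T(f)$. Young's inequality gives $115(\Gamma WV)^{1/4}-\alpha V/2\lesssim(\Gamma W/\alpha)^{1/3}$. If $k\ge T^{1/3}$, the third entry of $\Phi$ is at most the second. ■

Condition (6) holds for exp-concave Lipschitz losses [8, Lemma 3]. It holds for the squared loss with $\alpha=1/L$. The algorithm does not need to know $\alpha$.

### C. The Minimax Regret

Now let $\mathcal L(\hat y,y)=(\hat y-y)^2$, $y_t\in[-1,1]$ and $\mathbf x_t\in\mathbb R^d$. Let $\mathcal R^*$ be the infimum over learners of the worst-case expected $\mathrm{regret}_T$. Here a learner may randomize, and may predict any real number after seeing $\mathbf x_t$. Set
$$A=(CT)^{1/3},\qquad B=(CT)^{1/2},\qquad \Lambda=1+\ln\max\{1,n/A\}.$$
The costs of selecting the kernels and of estimating their parameters will be
$$\mathsf S=\min\{B\sqrt\Lambda,\ A\Lambda^{2/3},\ n\},\qquad \mathsf E=\begin{cases}\min\{B,\ As^{1/3}\},&B\le sn^{3/2},\\[2pt] ns\ln\dfrac{eB}{sn^{3/2}},&B>sn^{3/2}.\end{cases}$$
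Finally, let $c_0=\max_{\gamma>0}\ln^2(1+\gamma)/\gamma=0.6476\ldots$ and
$$\Psi=\max\Big\{\big(\tfrac{27}4CT\Lambda^2\big)^{1/3},\ \min\big\{\big(\tfrac{27}4c_0\,CTs\big)^{1/3},\ 2\sqrt{CT}\big\}\Big\}.$$

**Theorem 2:** Let the frequencies be generic, and let $CT\ge1$.

(a) $\mathcal R^*\asymp\min\{T,\ \sqrt C\,T,\ \mathsf S+\mathsf E\}$.

(b) $\mathcal R^*\le\Psi+14(CT\Lambda)^{1/3}$.

(c) Consider a sequence of problems with $n\ge A$, $s+\Lambda\to\infty$, $\Lambda=o(CT)$ and $\Psi=o(T)$, along which $s/B$ tends to $0$ or to $\infty$. Then $\mathcal R^*/\Psi\to1$.

*Proof:* Put $\lambda=\sqrt{2\Lambda}$ and
$$\chi(b)=\begin{cases}2\lambda b-b^2,&0\le b\le\lambda,\\ \lambda^2,&b>\lambda,\end{cases}\qquad \psi(x)=\inf_{\gamma>0}\Big\{\frac{x^2}\gamma+\ln(1+\gamma)\Big\}.$$
We use one upper bound, proved in Appendix C, and three lower bounds, proved in Appendix D.

**Lemma 3:** There is a learner such that, for every $f=\sum_i\mathbf u_i^\top\mathbf z_i$, with $b_i=\sqrt T\|\mathbf u_i\|$,
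$$\mathrm{regret}_T(f)\le\min\{A,n\}+\sum_{i=1}^n\big[\chi(b_i)+s\psi(b_i/s)+10\ln(1+b_i)\big].$$

**Lemma 4:** Let $m\in[n]$ and $N=\lfloor n/m\rfloor$. Let $\nu=T^{-1/2}\,\mathbb E\max_{i\le N}|S_i|$, where the $S_i$ are independent sums of $T$ fair signs. For $0\le b\le B/m^{3/2}$,
$$\mathcal R^*\ge m\big[2b\nu-b^2(1+m\nu^2/T)\big].$$
Moreover, $\nu^2\ge\min\{T,\ln(en/m)\}/32$. If $N\to\infty$ and $\ln N=o(T)$, then $\nu^2\sim2\ln N$.

**Lemma 5:** For $2\le m\le n$,
$$\mathcal R^*\ge\tfrac1{20}\min\Big\{T,\ ms\ln\Big(1+\frac B{m^{3/2}s}\Big)\Big\}.$$

**Lemma 6:** Let $m\in[n]$, $D=ms$ and $0<X\le B/\sqrt m$, and suppose that $D\to\infty$.

1. If $X=o(\min\{D,T\})$, then $\mathcal R^*\ge(2-o(1))X$.
2. If $D=o(T)$ and $X=D\gamma/\sqrt{1+\gamma}$ for a fixed $\gamma>0$, then $\mathcal R^*\ge D\big[\frac\gamma{1+\gamma}+\ln(1+\gamma)-o(1)\big]$.

*Scalar inequalities.* The ratio $\chi(b)/b^{2/3}$ is largest at $b=\lambda/2$. Hence
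$$\chi(b)\le\min\big\{2\lambda b,\ (\tfrac{27}4\Lambda^2b^2)^{1/3},\ \lambda^2\big\}.\tag{7}$$
We also have
$$\psi(x)\le\min\big\{2x,\ 3\ln(1+x),\ (\tfrac{27}4c_0x^2)^{1/3}\big\}.\tag{8}$$
The first two bounds come from $\gamma=x$ and $\gamma=x+x^2$. For the third, choose $\gamma$ with $x^2=\frac12\gamma\ln(1+\gamma)$. The objective is then $\frac32\ln(1+\gamma)$, whose cube is $\frac{27}4x^2\ln^2(1+\gamma)/\gamma$.

By (1), every $f\in\mathcal F_C$ has a representation with $\sum_ib_i^{2/3}\le A$, and hence $\sum_ib_i\le B$. We will also use $\ln(1+x)\le\min\{x,x^{2/3}\}$.

*Part (a), upper bound.* We have $\min\{A,n\}\le\mathsf S$. Also, $\lambda^2=2$ if $A\ge n$, and $A\Lambda\le n$ otherwise. Thus (7) gives $\sum_i\chi(b_i)\le3\mathsf S$.

By (8) and $\ln(1+b)\le s\ln(1+b/s)$, the remaining terms in Lemma 3 total at most $13\sum_is\ln(1+b_i/s)$. The last sum is at most $\min\{B,As^{1/3}\}$. By $\ln(1+x)\le\frac32\ln(1+x^{2/3})$ and Jensen's inequality, it is also at most
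$$\tfrac32ns\ln\big(1+A/(ns^{2/3})\big),$$
which is at most $2\mathsf E$ when $B>sn^{3/2}$. Finally, always predicting zero has regret at most $\min\{T,2\sqrt C\,T\}$.

*Part (a), lower bound.* Put $\kappa=(B/s)^{2/3}$ and use Lemma 5 with $m=\min\{n,\max\{2,\lfloor\kappa\rfloor\}\}$. The quantity $ms\ln(1+(\kappa/m)^{3/2})$ is at least $B\ln2/\sqrt2$ if $\kappa\le2$. It is at least $\frac12As^{1/3}\ln2$ if $2<\kappa\le n$, and at least $\mathsf E/2$ if $\kappa>n$. Hence $\mathcal R^*\gtrsim\min\{T,\mathsf E\}$.

In Lemma 4, take $b=\min\{B/m^{3/2},\ \nu/(1+m\nu^2/T)\}$. This gives
$$\mathcal R^*\ge mb\nu\ge\min\{B\nu/\sqrt m,\ m\nu^2/2,\ T/2\}.$$
If $\ln(en)\ge T$, then $m=1$ gives $\mathcal R^*\gtrsim\min\{T,\sqrt C\,T\}$. Otherwise take $m=\min\{n,\max\{1,\lfloor A/\Lambda^{1/3}\rfloor\}\}$. Since $m\le\min\{A,n\}$, we have $\nu^2\ge\Lambda/32$. Also, $B\sqrt{\Lambda/m}\ge\mathsf S$ and $m\Lambda\ge\mathsf S/2$. Hence $\mathcal R^*\gtrsim\min\{T,\mathsf S\}$, which completes (a).

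*Part (b).* The two costs peak at different block sizes. If $b\le\lambda^2$, then
$$\chi(b)\le(\Psi/A)\,b^{2/3},\qquad s\psi(b/s)\le2b\le2\lambda^{2/3}b^{2/3}.$$
If $\lambda^2<b\le B$, then (7) and (8) give
$$\chi(b)\le\lambda^{2/3}b^{2/3},\qquad s\psi(b/s)\le(\Psi/A)\,b^{2/3}.$$
Lemma 3 now yields $\mathcal R^*\le\Psi+(2\lambda^{2/3}+11)A\le\Psi+14A\Lambda^{1/3}$.

*Part (c).* The hypotheses imply $B\to\infty$ and $\Psi/A\to\infty$. Since $\Lambda^{1/3}\le(\Psi/A)^{1/2}$, part (b) gives $\mathcal R^*\le(1+o(1))\Psi$. For the converse, we pass to subsequences on which the maximum and the minimum in $\Psi$ select a fixed expression.

Suppose that $\Psi=(\frac{27}4CT\Lambda^2)^{1/3}$. Then $\Lambda\to\infty$. Use Lemma 4 with $b=\lambda/2$ and $m=\lfloor A/b^{2/3}\rfloor$. We have $m\to\infty$, $\ln N\sim\Lambda$ and $m\Lambda\asymp\Psi=o(T)$. Thus $\nu\sim\lambda$, and
$$\mathcal R^*\ge(\tfrac34-o(1))\,m\lambda^2=(1-o(1))\Psi.$$

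Suppose that $\Psi=(\frac{27}4c_0CTs)^{1/3}\le2B$. Then $s\lesssim B$, so $s/B\to0$. Let $\gamma=3.92\ldots$ attain $c_0$, and put $x=\gamma/\sqrt{1+\gamma}>1$. Stationarity gives $\ln(1+\gamma)=2\gamma/(1+\gamma)$, so $x^2=\frac12\gamma\ln(1+\gamma)$ and
$$\tfrac\gamma{1+\gamma}+\ln(1+\gamma)=\tfrac32\ln(1+\gamma)=(\tfrac{27}4c_0x^2)^{1/3}.$$
Take $m=\lfloor(B/(xs))^{2/3}\rfloor\le A\le n$. Then $m\to\infty$, $D\sim(CTs/x^2)^{1/3}=o(T)$ and $xD\le B/\sqrt m$. Lemma 6(2) gives $\mathcal R^*\ge(1-o(1))\Psi$.

In the remaining case, $\Psi=2B$ and $B\lesssim s$. Thus $B=o(\min\{s,T\})$, and Lemma 6(1) applies with $m=1$ and $X=B$. ■

## V. COMPARISON OF THE BOUNDS

Table I lists the guarantees against $\mathcal F_C$, with $C$, $L$ and $\alpha$ held fixed.

**TABLE I.** Orders of the regret bounds

| Method | Loss | Regret |
|---|---|---|
| BestOMKL [1] | convex Lipschitz | $\sqrt T+\sum_t\zeta_t$, which can be linear |
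| Group-norm regularization [4], [5] | convex Lipschitz | $\sqrt{T\ln n}$ |
| Second-order methods [6]–[9] | squared or exp-concave | $ns\ln T$ |
| [10] combined with [12] | squared | $(s^2T)^{1/3}$ up to logarithms |
| RankOMKL | convex Lipschitz | data-dependent, at most $\sqrt{T\ln n}$ |
| RankOMKL, $k\ge T^{1/3}$ | exp-concave | $(T\ln^2n)^{1/3}+\min\{\sqrt T,(sT)^{1/3}\}$ |

For $n=T$ and $s\asymp T^{1/4}$, none of the earlier guarantees is below $T^{1/2}$, whereas ours is $T^{5/12}$.

For the squared loss with $C\le1$, we can take $L=16$ and $\alpha=1/16$, so that $H\asymp C^{1/3}$. Corollary 1 and Theorem 2(a) then show that RankOMKL with $k\ge T^{1/3}$ is minimax optimal up to a universal constant whenever $n\ge(CT)^{2/3}$ and $\ln(en)\le CT$.

For $C=1$ and $n=T$, Theorem 2(c) reads
$$\mathcal R^*\sim\begin{cases}\big(T\max\{3\ln^2T,\ \tfrac{27}4c_0s\}\big)^{1/3},&s=o(\sqrt T),\\ 2\sqrt T,&s/\sqrt T\to\infty.\end{cases}$$
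In the second regime the lower bound uses one kernel only. To first order, the rest of the dictionary then costs nothing.

## VI. CONCLUSIONS

We replaced the conditional regret bound of [1] by an unconditional second-order bound. Under curvature, it falls below the rate of the convexified problem. For the squared loss, we determined the minimax regret, including its leading constant in high dimension.

These results are theoretical. The full rate uses superpolynomially many experts, and the learner that attains the exact constant need not output a linear predictor. The lower bounds allow inputs anywhere in $\mathbb R^d$, chosen with knowledge of the frequencies. We have not determined the minimax regret on a fixed bounded input domain.

## APPENDIX A: PROOF OF PROPOSITION 1

We first use ideal features. Let $\mathbf e$ and $\pm\mathbf e'$ be the feature vectors whose phases all equal $0$ and $\pm\pi/2$, respectively. The vectors $\mathbf e,\mathbf e'$ are orthonormal. Let $f=5\mathbf e^\top\mathbf z_1-\mathbf e^\top\mathbf z_2$. It lies in $\mathcal F_{104}$, with $\mathbf q=(\frac12,\frac12)$ and $\mathbf w=(10\mathbf e,-2\mathbf e)$.

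*First phase.* Present $\mathbf z_1=\mathbf z_2=\mathbf e$, so that $y_t=4$. By symmetry, the weights remain $\frac12$ and both parameters equal $a_t\mathbf e$, where $a_1=0$ and $a_{t+1}=a_t+\eta(4-a_t)$. Continue while $a_t<3$. Every loss in this phase exceeds $1$.

*Second phase.* Restart the time index. Present $\mathbf z_2=\mathbf e$ and $\mathbf z_1=\pm\mathbf e'$, with the sign chosen so that $c_t=\mathbf w_{t,1}^\top\mathbf z_1\ge0$. Now $y_t=-1$. Write $\mathbf w_{t,2}=b_t\mathbf e$. Initially $b_1\in[3,4]$ and $c_1=0$.

We show by induction that $b_t\in[2,4]$ and $c_t\le0.1$. Suppose that this holds up to time $t$. Then $0<\hat y_r\le4$ and $2<g_r\le10$ for $r\le t$. Hence $c_{t+1}=|c_t-\eta g_tq_{t,1}|\le0.1$ and $b_{t+1}\le b_t$.

Put $\tau_r=\eta\sum_{j\le r}g_j$, whose increments are at most $0.1$. Since $b_j-c_j\ge1.9$, either version of the weight update gives
$$q_{r,2}\le q_{r,2}/q_{r,1}\le e^{-1.9(\tau_r-0.2)}.$$
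Therefore
$$b_{t+1}\ge3-\sum_{r\le t}(\tau_r-\tau_{r-1})e^{0.38-1.9\tau_r}\ge3-\frac{e^{0.38}}{1.9}>2.$$
This closes the induction, and every loss in this phase also exceeds $1$.

Finally, choose inputs whose features approximate these $T$ ideal values, and label them exactly by $f$. The iterates are continuous in the features and labels. All $T$ losses thus still exceed $1$ for a sufficiently close approximation, while $f$ has zero loss. ■

## APPENDIX B: PROOFS OF LEMMAS 1 AND 2

Let $M$ be positive definite with $s\times s$ diagonal blocks $M_{rr}$. Fischer's inequality and the AM–GM inequality give
$$\ln\det M\le\sum_rs\ln(\operatorname{tr}M_{rr}/s).\tag{9}$$

*Proof of Lemma 1.* Put $x_{t,e}=\eta_eg_t(\hat y_t-f^e_{\hat{\boldsymbol\theta}^e_t}(\mathbf x_t))$. Since $\eta_e\le1/(10\sqrt{CL})$, we have $|x_{t,e}|\le1/5$. By (2), $\sum_ep_{t,e}x_{t,e}=0$. The inequality $\exp(x-x^2)\le1+x$ for $x\ge-1/2$ then shows that $\sum_ep_{t,e}$ is nonincreasing in $t$. Hence $p_{T+1,e}\le1$, that is,
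$$-\sum_t\ell^e_t(\hat{\boldsymbol\theta}^e_t)\le\ln\frac1{\pi_e}\le2m\ln(en)+\ln(10\eta\sqrt W).\tag{10}$$
The last logarithm is at most $\min\{10\eta\sqrt W,\ 5(s\eta^2W)^{1/3}\}$.

Now drop the index $e$, and write $\nabla_t=\nabla\ell_t(\hat{\boldsymbol\theta}_t)=\eta(1-2x_t)\mathbf h_t$. The projection in (3) gives
$$2\nabla_t^\top(\hat{\boldsymbol\theta}_t-\boldsymbol\theta)\le\|\hat{\boldsymbol\theta}_t-\boldsymbol\theta\|^2_{M_t}-\|\hat{\boldsymbol\theta}_{t+1}-\boldsymbol\theta\|^2_{M_t}+\nabla_t^\top M_t^{-1}\nabla_t.$$
The function $\ell_t$ is quadratic with Hessian $M_t-M_{t-1}$, so
$$\ell_t(\hat{\boldsymbol\theta}_t)-\ell_t(\boldsymbol\theta)=\nabla_t^\top(\hat{\boldsymbol\theta}_t-\boldsymbol\theta)-\tfrac12\|\hat{\boldsymbol\theta}_t-\boldsymbol\theta\|^2_{M_t-M_{t-1}}.$$
Since $(1-2x_t)^2\le2$,
$$\nabla_t^\top M_t^{-1}\nabla_t\le2\eta^2\mathbf h_t^\top M_t^{-1}\mathbf h_t=1-\frac{\det M_{t-1}}{\det M_t}\le\ln\frac{\det M_t}{\det M_{t-1}}.$$
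Summing over $t$ gives
$$\sum_t\big[\ell_t(\hat{\boldsymbol\theta}_t)-\ell_t(\boldsymbol\theta)\big]\le\tfrac12\|\boldsymbol\theta\|_{M_0}^2+\tfrac12\ln\frac{\det M_T}{\det M_0}.$$

Block $r$ of $M_T-M_0$ has trace at most $2\eta^2LT=\beta_r^2/a_r^2$. By (9), the right side is at most
$$\frac12\sum_{r=1}^{2m}\Big[\min\{\beta_r,s\}+s\ln\Big(1+\frac{\beta_r^2}{s\min\{\beta_r,s\}}\Big)\Big].$$
Each term in the bracket is at most $2s\ln(1+\beta_r/s)$. Since $\beta_{m+r}\le\beta_r$ for $r\in[m]$, the total is at most
$$4s\sum_{r\ge1}\ln\Big(1+\frac{\eta\sqrt{2W}}{s\,r^{3/2}}\Big)\le\min\big\{15\eta\sqrt W,\ 22(s\eta^2W)^{1/3}\big\}.$$
The first bound uses $\sum_rr^{-3/2}<2.62$. The second compares the sum with an integral and uses
$$\int_0^\infty\ln(1+x^{-3/2})\,dx\le\ln2+\tfrac32+2<4.2.$$
Adding (10) proves the lemma. ■

*Proof of Lemma 2.* This is the truncation and sampling argument of [12], applied to blocks. Order the blocks in (1) by decreasing norm. Then $\|\mathbf u_r\|\le\sqrt C\,r^{-3/2}$, and
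$$\tau:=\sum_{r>m}\|\mathbf u_r\|\le\big(\sqrt C\,m^{-3/2}\big)^{1/3}C^{1/3}=\sqrt{C/m}.$$
Fill the first $m$ slots with the $m$ largest blocks and their kernel indices, padding with zeros if necessary. If $\tau=0$, set the other slots to zero.

Otherwise, fill each of the last $m$ slots independently. Draw an index $I>m$ with probability $\|\mathbf u_I\|/\tau$, and use the vector $(\tau/m)\mathbf u_I/\|\mathbf u_I\|$. Its norm is $\tau/m\le\sqrt C\,m^{-3/2}$. The sum of the block norms is unchanged, so $\boldsymbol\theta\in\mathcal K_m$. The resulting value at $\mathbf x$ has mean $f(\mathbf x)$ and variance at most $m(\tau/m)^2\le C/m^2$. ■

## APPENDIX C: PROOF OF LEMMA 3

We use two results for the squared loss with labels in $[-1,1]$, both found in [9].

- On any vectors $\boldsymbol\xi_t$, the Vovk–Azoury–Warmuth forecaster has regret at most $\|\mathbf a\|^2+\ln\det(I+\sum_t\boldsymbol\xi_t\boldsymbol\xi_t^\top)$ against every linear predictor $\mathbf a$.
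- Given countably many experts with predictions in $[-1,1]$ and a prior $\pi$, the aggregating algorithm has regret at most $2\ln(1/\pi_j)$ against expert $j$.

For each $\mathbf j\in\{0,1,2,\dots\}^n$, run the first forecaster on $(\sqrt{j_i/T}\,\mathbf z_i(\mathbf x_t))_{i\in[n]}$. Clip its predictions to $[-1,1]$, which cannot increase its loss. Aggregate these forecasters with a sparsity prior, in the spirit of [10], [15]. Under this prior the $j_i$ are independent, with
$$\mathbb P(j_i=0)=\frac1{1+e^{-\Lambda}},\qquad \mathbb P(j_i=j)=\frac{e^{-\Lambda}}{(1+e^{-\Lambda})\,j(j+1)}\quad(j\ge1).$$
Note that $2n\ln(1+e^{-\Lambda})\le2ne^{-\Lambda}\le\min\{A,n\}$.

Consider a comparator whose nonzero blocks $\tilde{\mathbf u}_i$ have $\tilde b_i=\sqrt T\|\tilde{\mathbf u}_i\|\ge1$. By (9), for any $\mathbf j$ with the same support, the regret against it is at most
$$\min\{A,n\}+\sum_{i:\,j_i\ge1}\Big[\lambda^2+4\ln(j_i+1)+\frac{\tilde b_i^2}{j_i}+s\ln\Big(1+\frac{j_i}s\Big)\Big].$$
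The minimizer $\gamma$ in $\psi(x)$ satisfies $\gamma^2=x^2(1+\gamma)$, so $\gamma\le x+x^2$. Take $j_i=\lceil s\gamma\rceil$ for $x=\tilde b_i/s$. Then $j_i+1\le(1+\tilde b_i)^2$, and rounding adds at most $1\le2\ln(1+\tilde b_i)$ to the last two terms. Each bracket is thus at most $\lambda^2+G(\tilde b_i)$, where
$$G(b)=s\psi(b/s)+10\ln(1+b).$$
The ratio $G(b)/b$ is nonincreasing, because $\psi(x)/x=\inf_{c>0}\{1/c+\ln(1+cx)/x\}$.

Now take an arbitrary comparator. For each nonzero block, put $\tilde b_i=\max\{b_i,\lambda\}$ and $p_i=b_i/\tilde b_i$. Independently, let $\tilde{\mathbf u}_i=\mathbf u_i/p_i$ with probability $p_i$, and let $\tilde{\mathbf u}_i=\mathbf 0$ otherwise. The random predictor has mean $f$. By independence, its expected cumulative loss exceeds that of $f$ by at most $\sum_i(1/p_i-1)b_i^2=\sum_ib_i(\tilde b_i-b_i)$.

After taking expectations, block $i$ contributes at most
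$$b_i(\tilde b_i-b_i)+p_i\lambda^2+p_iG(\tilde b_i)\le\chi(b_i)+G(b_i).\qquad■$$

## APPENDIX D: PROOFS OF LEMMAS 4–6

Each proof constructs a random sequence of ideal features and labels $y_t\in\{\pm1\}$, independently of the learner. Let $\bar y_t$ be the mean of $y_t$ given the past and the current ideal features. Every learner has expected loss at least $1-\mathbb E\bar y_t^2$ at time $t$. Hence, for any $f\in\mathcal F_C$ chosen in hindsight, with values $f_t$ on the ideal features,
$$\mathcal R^*\ge\mathbb E\sum_t\big(2y_tf_t-f_t^2\big)-\sum_t\mathbb E\bar y_t^2.\tag{11}$$
To obtain (11) with actual inputs, replace each ideal value by an input whose feature blocks are within $\varepsilon$ of it, and keep the labels. The bound on the learner's loss is unchanged, and each $f_t$ changes by at most $\varepsilon\sqrt C$. Then let $\varepsilon\to0$.

For Lemmas 5 and 6, put $\bar{\mathbf z}=(\mathbf z_1,\dots,\mathbf z_m)/\sqrt m$. Taking $q_i=1/m$ for $i\le m$ shows that $\mathcal F_C$ contains every $\mathbf u^\top\bar{\mathbf z}$ with $\|\mathbf u\|\le U:=\sqrt{C/m}$.

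### A. Proof of Lemma 4

Let all $y_t$ and $\xi_{t,i}$ be independent fair signs. Present $\mathbf z_i=\xi_{t,i}\mathbf e$, with $\mathbf e$ as in Appendix A, and put $S_i=\sum_ty_t\xi_{t,i}$. Form $m$ disjoint groups of $N$ kernels. In group $j$, let $i_j$ be the first maximizer of $|S_i|$, and let $\sigma_j\in\{\pm1\}$ be the sign of $S_{i_j}$, with $\sigma_j=1$ at zero. Set $\mathbf u_{i_j}=b\sigma_j\mathbf e/\sqrt T$, and set all other blocks to zero. By (1), this comparator lies in $\mathcal F_C$.

For fixed $t$, the signs $y_t\sigma_j\xi_{t,i_j}$ are independent across $j$. By symmetry in time, each has mean $\nu/\sqrt T$. Therefore
$$\mathbb E\sum_ty_tf_t=mb\nu,\qquad \mathbb E\sum_tf_t^2=b^2\big(m+m(m-1)\nu^2/T\big).$$
Now (11) gives the first claim.

To bound $\nu$ from below, split time into $h=\min\{T,1+\lfloor\log_2N\rfloor\}$ segments, each of length at least $T/(2h)$. Each segment sum of a walk is a fair sign times an independent magnitude. By the second and fourth moments and Hölder's inequality, the mean magnitude is at least $\sqrt{T/(6h)}$.

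Since $N2^{1-h}\ge1$, with probability at least $1-1/e$ some walk has all $h$ signs equal. Selecting the first such walk gives $\nu\ge(1-1/e)\sqrt{h/6}$. Thus
$$\nu^2\ge h/16\ge\min\{T,\ln(en/m)\}/32.$$

For the asymptotic claim, the sub-Gaussian maximal inequality gives $\nu^2\le2\ln(2N)$. The moderate deviation principle [20, Theorem 3.7.1] gives $\ln\mathbb P(S_1\ge x\sqrt T)\sim-x^2/2$ when $x\to\infty$ and $x=o(\sqrt T)$. For fixed $\varepsilon\in(0,1)$, it follows that some $S_i$ reaches $(1-\varepsilon)\sqrt{2T\ln N}$ with probability tending to one. ■

The same data with $m=1$ and $b=B$ give expected regret at least $\nu\sqrt{CLT}$ for the linear loss $-\sqrt L\,y\hat y$. This proves the remark after Theorem 1.

### B. Proof of Lemma 5

We choose each feature orthogonal to the current ridge solution. Orthogonal moves appear in the lower bounds of [17]. Adaptive designs that inflate a self-normalized sum, and their link to regret, are studied in [18].

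Use only the $D=ms/2\ge2$ sine coordinates of $\bar{\mathbf z}$. Their ideal values $\boldsymbol\xi_t$ range over the cube $[-1,1]^D/\sqrt D$. Let the labels be independent fair signs. Put $\rho=\sqrt T/U$ and
$$M_t=\rho I+\sum_{\tau\le t}\boldsymbol\xi_\tau\boldsymbol\xi_\tau^\top,\qquad \mathbf S_t=\sum_{\tau\le t}y_\tau\boldsymbol\xi_\tau,\qquad P_t=\mathbf S_t^\top M_t^{-1}\mathbf S_t.$$
Define $Q_0=\rho D$, $\sigma_t^2=\min\{1,Q_{t-1}/D\}$ and $Q_t=Q_{t-1}+\sigma_t^2$.

At time $t$, take $J=\lfloor D/2\rfloor\ge D/3$ unit vectors $\mathbf e_j$ that are supported on disjoint coordinate pairs and orthogonal to $M_{t-1}^{-1}\mathbf S_{t-1}$. Let $\boldsymbol\xi_t=\sigma_tD^{-1/2}\sum_j\pm\mathbf e_j$, with signs that maximize $h_t=\boldsymbol\xi_t^\top M_{t-1}^{-1}\boldsymbol\xi_t$. This vector lies in the cube and has norm at most $\sigma_t$, so $\operatorname{tr}M_t\le Q_t$.

Averaging over the signs and using the Cauchy–Schwarz inequality gives
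$$h_t\ge\frac{\sigma_t^2}D\sum_j\frac1{\mathbf e_j^\top M_{t-1}\mathbf e_j}\ge\frac{\sigma_t^2J^2}{DQ_{t-1}}\ge\frac{p_t}9,\qquad p_t:=\frac{D\sigma_t^2}{Q_{t-1}}\le1.$$
By orthogonality and the Sherman–Morrison formula,
$$P_t-P_{t-1}=\frac{h_t}{1+h_t}\ge\frac{p_t}{10}.$$

In each round, $p_t=1$ or $\sigma_t=1$. If $p_t=1$ in at least half of the rounds, then $P_T\ge T/20$. Otherwise $Q_T\ge Q_0+T/2$. Since $p_t\ge D\ln(Q_t/Q_{t-1})$, we then have
$$P_T\ge\frac D{10}\ln\Big(1+\frac T{2\rho D}\Big)=\frac{ms}{20}\ln\Big(1+\frac B{m^{3/2}s}\Big).$$

Let $\mathbf a=M_T^{-1}\mathbf S_T$ and $c=\min\{1,U/\|\mathbf a\|\}$. The comparator $c\mathbf a$ satisfies
$$\sum_t(2y_tf_t-f_t^2)=(2c-c^2)P_T+\rho c^2\|\mathbf a\|^2\ge\min\{P_T,\rho U^2\}.$$
Finally, $\rho U^2=B/\sqrt m\ge ms\ln(1+B/(m^{3/2}s))$, and (11) applies. ■

### C. Proof of Lemma 6

The labels below reinforce their own past, much as under the Bayesian adversary of [9]. Let the $\boldsymbol\xi_t$ be independent and uniform on $\{\pm1\}^D$. Present $\bar{\mathbf z}=\boldsymbol\xi_t/\sqrt D$, which corresponds to phases that are odd multiples of $\pi/4$.

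Put $\mathbf S_t=\sum_{\tau\le t}y_\tau\boldsymbol\xi_\tau$. Let $\mathbf e_t=\mathbf S_{t-1}/\|\mathbf S_{t-1}\|$, or a fixed unit vector if $\mathbf S_{t-1}=\mathbf 0$. Then $Z_t=\mathbf e_t^\top\boldsymbol\xi_t$ satisfies $\mathbb EZ_t^2=1$ and $\mathbb EZ_t^4\le3$.

Take $\gamma=0$ for part 1 and the given $\gamma$ for part 2. Define $\mu_1=0$ and
$$r_t^2=Dt\Big(1+\frac{\gamma(t-1)}T\Big),\qquad \mu_t=\frac{D\gamma(t-1)}{T\,r_{t-1}}\quad(t\ge2).$$
Direct calculation gives $r_t^2=r_{t-1}^2+2\mu_tr_{t-1}+D$ and $\mu_t^2\le D\gamma^2/T$. In both parts, $\delta:=\max\{1/D,D\gamma^2/T\}\to0$.

Draw $y_t$ with conditional mean $\bar y_t=\operatorname{clip}(\mu_tZ_t)$, where clipping is to $[-1,1]$. Since $x\operatorname{clip}(x)\ge x^2-x^4/4$,
$$\mathbb E[y_tZ_t]\ge(1-\delta)\mu_t,\qquad \mathbb E\bar y_t^2\le\mu_t^2.$$
Also, $\mathbb E\sqrt{D-Z_t^2}\ge\mathbb E(D-Z_t^2)/\sqrt D\ge(1-\delta)\sqrt D$.

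We have the identity $\|\mathbf S_t\|^2=(\|\mathbf S_{t-1}\|+y_tZ_t)^2+(D-Z_t^2)$. Jensen's inequality for the Euclidean norm on $\mathbb R^2$ therefore gives
$$(\mathbb E\|\mathbf S_t\|)^2\ge\big(\mathbb E\|\mathbf S_{t-1}\|+(1-\delta)\mu_t\big)^2+(1-\delta)^2D.$$
By induction, $\mathbb E\|\mathbf S_t\|\ge(1-\delta)r_t$.

Use the comparator $\mathbf u=X\mathbf e_{T+1}/\sqrt T$, whose norm is at most $U$. The covariance bound for sub-Gaussian vectors [19, Theorem 4.7.1] gives
$$\mathbb E\Big\|\frac1T\sum_t\boldsymbol\xi_t\boldsymbol\xi_t^\top-I\Big\|\le K\big(\sqrt{D/T}+D/T\big)$$
for a universal $K$. Hence (11) yields
$$\mathcal R^*\ge2X(1-\delta)\sqrt{1+\gamma(1-1/T)}-\frac{X^2}D\Big(1+K\sqrt{\frac DT}+K\frac DT\Big)-\sum_t\mu_t^2.$$

For $\gamma=0$, the right side is $2X(1-1/D)-\mathcal O(X^2/\min\{D,T\})$. This proves part 1.

For part 2, convergence of Riemann sums gives
$$\frac1D\sum_t\mu_t^2\to\int_0^1\frac{\gamma^2x}{1+\gamma x}\,dx=\gamma-\ln(1+\gamma).$$
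The lower bound divided by $D$ thus tends to
$$2\gamma-\frac{\gamma^2}{1+\gamma}-\gamma+\ln(1+\gamma)=\frac\gamma{1+\gamma}+\ln(1+\gamma).\qquad■$$
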